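# The cost of unknown error distributions in clustering for panel data

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C14, C21, C23

**Keywords:** Adaptation; Chernoff information; Fixed effects; Panel data; Quantile regression; Subgroup identification

**Abstract.** Panel units can be clustered by their slopes at the mean, at one quantile level, or across several. The best choice depends on an error distribution that is unknown and specific to each unit. We determine when this ignorance is costly, in the model with errors independent of the covariates. The answer depends on the characteristic function of the covariate contrast between two groups. If it is nonnegative, and the slopes and covariate law are given, any $K$ classification rules can be merged into one whose error probability is at most $K$ times that of the best. This holds for every panel length and every error process with a joint density. For i.i.d. covariates the condition is necessary: without it, merging certain pairs of rules costs an exponential factor. For i.i.d. data and error densities satisfying a weak integrability condition, we construct a rule, computed by convex optimization, with an explicit guaranteed error exponent. It matches an oracle that knows the error density up to location, for all such densities, exactly when the condition holds after centering. Otherwise no rule does. It always retains one quarter of the oracle exponent, and one half for symmetric errors, where one half is best possible. Under regularity conditions the exponent survives estimation of the slopes and covariate law, giving the sharp panel length for exact recovery in designs with a nonnegative characteristic function.

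## 1. Introduction

Grouped panel models let slopes differ between a few latent groups while leaving each unit its own fixed effect. Their usefulness depends on how accurately units are assigned to groups. Zhang, Wang and Zhu (2019), henceforth ZWZ, make the assignment with the quantile loss, at one level or summed over several. When membership is the same at all levels, many rules compete for one target. ZWZ find by simulation that the ranking of these rules changes with the data distribution. They suggest using the level whose clustering is most stable under resampling, but give no guarantee for this choice and no benchmark for what is achievable.

The difficulty is that a fixed effect at every quantile level amounts to a separate error distribution for every unit. The best rule for one unit therefore cannot be learned from the others. Consistent estimation from the unit's own data does not settle the matter either, since misclassification is an exponentially rare event that occurs on atypical samples.

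In this paper, we ask whether one rule can do as well, for every unit, as the rule we would choose if we knew that unit's error distribution. We work in the location-shift model, where all quantile levels define the same slopes. Let $\varphi$ be the characteristic function of the contrast $x_{it}'(\beta_2-\beta_1)$ between two groups. There are three main results.

First, for given slopes and covariate law, we prove a dichotomy (Theorem 1). If the contrasts have a nonnegative joint characteristic function, any $K$ rules can be merged at the cost of a factor $K$ in error probability. This is a finite-sample bound, it allows serial dependence, and its constant is sharp. If the contrasts are i.i.d. and the condition fails, merging two rules can cost a factor exponential in the panel length $T$. Centered Gaussian, Student and Laplace designs satisfy the condition. Uniform and binary designs do not.

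Second, for i.i.d. data with error density $f$ satisfying $\int(1+y^2)f^2<\infty$, we construct a rule that does not use $f$ and has error exponent at least

$$\mathcal E(f)=-\log\int|\varphi(\omega)|\,\big|\widehat{\sqrt f}(\omega)\big|^2\,d\omega .$$

This equals the oracle exponent for all such $f$ if and only if $\varphi$ is nonnegative after centering, and in every other design no rule matches the oracle (Theorems 2 and 3). The loss in the exponent is at most a factor four. For symmetric errors it is at most two, and a binary covariate forces the factor two.

Third, when the covariate law is common to the units up to location, and under regularity conditions, the same exponent holds with estimated slopes and covariate law. For designs with a nonnegative characteristic function this gives the sharp constant in the panel length needed to classify all $N$ units (Theorem 4).

Our model is narrower than that of ZWZ, who restrict only finitely many conditional quantiles. Some narrowing is unavoidable: under such restrictions alone, no rule can match the better of the levels 0.3 and 0.7 (Proposition 2).

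Three classes of earlier work are related. The first proves consistency of estimated panel groups; see Lin and Ng (2012), Bonhomme and Manresa (2015), Su et al. (2016) and Gu and Volgushev (2019). For quantile slopes, ZWZ require $(\log N)^2/T\to0$ with mixing data, and Yu et al. (2022) require $\log N/T\to0$ with i.i.d. data. These results do not identify optimal exponents.

The second class concerns optimality in other settings. Lu and Zhou (2016) and Dreveton et al. (2024) obtain optimal clustering exponents in mixture models, without adapting to a separate error law for each unit. Stone (1975), Bickel (1982) and Zhao and Xiao (2014) adapt to an unknown density in terms of asymptotic variance, where no condition on $\varphi$ arises.

The third and closest class is universal decoding. Feder and Lapidoth (1998), Merhav (2013) and Elkayam and Feder (2014, 2026) merge decoding metrics for randomly drawn codewords. Their argument transfers to contrasts that are differences of two i.i.d. vectors, and Proposition 1 is that transfer. Theorem 1 needs no such representation, covers arbitrary rules, and identifies the exact condition. Our second rule uses the idea of Feder and Merhav (2002) of adding the target exponent to the log likelihood. Its convex form parallels the Sinkhorn negentropy of Feydy et al. (2019), where positive definiteness plays a similar role.

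Section 2 describes the methods and Section 3 states their properties. Section 4 treats computation, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Proposed method

### 2.1. Model and classification rules

For units $i=1,\dots,N$ and periods $t=1,\dots,T$, consider

$$Q_{y_{it}}(\tau\mid x_{it})=\alpha_i(\tau)+x_{it}'\beta_{g_i}\qquad\text{for all }\tau\in(0,1),\tag{1}$$

where $x_{it}\in\mathbb R^p$ and $g_i\in\{1,\dots,G\}$. The error $e_{it}=y_{it}-x_{it}'\beta_{g_i}$ has quantile function $\alpha_i$, so it includes the intercept. We take the error path to be independent of the covariate path.

We begin with one unit and two given slopes, and drop the index $i$. Define

$$\mathbf r_g=(y_t-x_t'\beta_g)_{t\le T},\qquad \mathbf d=\mathbf r_1-\mathbf r_2=\big(x_t'(\beta_2-\beta_1)\big)_{t\le T}.$$

A *rule* is a measurable function $\delta(\mathbf r_1,\mathbf r_2)\in[0,1]$, the probability of choosing group 2. A procedure that uses the covariates in other ways has the same errors as its average over the covariates given $\mathbf d$, so this definition loses nothing. If the error path $\mathbf e$ has law $F$, put

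$$R_1(\delta,F)=E\,\delta(\mathbf e,\mathbf e-\mathbf d),\qquad R_2(\delta,F)=E\{1-\delta(\mathbf e+\mathbf d,\mathbf e)\},\qquad R=\max(R_1,R_2).$$

We write $R(\delta,f)$ when the errors are i.i.d. with density $f$.

With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, the *level-$\tau$ rule* chooses the group with the smaller value of $\ell_\tau(\mathbf r)=\min_a\sum_t\rho_\tau(r_t-a)$. Multiple-quantile and least squares rules use other losses in the same way.

### 2.2. Selecting the most stable quantile

Suppose that $\mathbf d$ has the law of $\boldsymbol\xi_1-\boldsymbol\xi_2$ for i.i.d. vectors $\boldsymbol\xi_1,\boldsymbol\xi_2$. Draw this pair from its conditional law given $\boldsymbol\xi_1-\boldsymbol\xi_2=\mathbf d$, and set

$$\mathbf o=\mathbf r_1-\boldsymbol\xi_1=\mathbf r_2-\boldsymbol\xi_2 .$$

If $\mathbf d\sim N(0,\Sigma)$, then $\boldsymbol\xi_1\sim N(0,\Sigma/2)$, and $\mathbf o$ is $(\mathbf r_1+\mathbf r_2)/2$ plus independent $N(0,\Sigma/4)$ noise.

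For losses $\ell_1,\dots,\ell_K$, define the instability

$$V_k(\mathbf r)=\Pr\nolimits_{\boldsymbol\xi}\{\ell_k(\mathbf o+\boldsymbol\xi)\le \ell_k(\mathbf r)\},\tag{2}$$

where $\boldsymbol\xi$ is a fresh copy of $\boldsymbol\xi_1$. It is the chance that a resampled rival fits at least as well as $\mathbf r$. The *stability rule* finds the pair $(g,k)$ with the smallest $V_k(\mathbf r_g)$ and reports $g$.

### 2.3. Clustering across all quantiles

Our second method needs neither a list of losses nor a special design. Let $\hat u$ be the unitary Fourier transform of $u$, and let $\|\cdot\|$ be the $L^2$ norm. For an even function $\kappa:\mathbb R\to[0,1]$, put $\|u\|_\kappa^2=\int\kappa|\hat u|^2$.

Fix an integer $J\ge1$. Let $\psi_0(y)=\{\pi(1+y^2)\}^{-1/2}$. Divide $[-J,J)$ into $2J^2$ cells of length $1/J$, and let $\psi_j$ be $J^{1/2}$ times the indicator of the $j$th cell. These $M=2J^2+1$ functions have norm one. Let $\mathcal U_J$ be the cone of their nonnegative combinations. For $\kappa\ge1/J$ define

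$$S_\kappa(\mathbf r)=\max\Big\{\frac1T\sum_{t=1}^T\log u(r_t):\ u\in\mathcal U_J,\ \|u\|_\kappa\le1\Big\}.\tag{3}$$

Let $\varphi(\omega)=T^{-1}\sum_tE\exp(\mathrm i\omega d_t)$. The rule $\hat\delta$ takes $\kappa=\max(|\varphi|,1/J)$ and chooses the group with the larger $S_\kappa(\mathbf r_g)$.

With $\kappa\equiv1$, (3) is half a sieve profile log likelihood. Our choice of $\kappa$ adds, approximately, the reward $\mathcal E(f)$ to the average log likelihood of each candidate density $f$.

When the slopes and covariate law are unknown, we use two stages. Put $n=\lfloor T/2\rfloor$, $\nu_T=T^{-1/3}$ and $x^\Delta_{is}=x_{i,2s}-x_{i,2s-1}$.

**Stage 1.** For each unit, compute $\check\beta_i$ by median regression, without intercept, of $y_{i,2s}-y_{i,2s-1}$ on $x^\Delta_{is}$, $s\le n$. Then repeat $G$ times: pick a remaining estimate with the most remaining estimates within distance $2\nu_T$, and delete all estimates within $4\nu_T$ of it. If none remain, pick arbitrarily. Round the picks to the grid $\nu_T\mathbb Z^p$ to obtain $\tilde\beta_1,\dots,\tilde\beta_G$.

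**Stage 2.** For $g\ne h$ compute

$$\hat\chi_{gh}(\omega)=\frac1{Nn}\sum_{i,s}\cos\{\omega\,x^{\Delta\prime}_{is}(\tilde\beta_h-\tilde\beta_g)\}.$$

Set $\hat\kappa_{gh}=\min\{1,(\hat\chi_{gh})_+^{1/2}+1/J\}$ on $[-J,J]$ and $\hat\kappa_{gh}=1$ elsewhere. Let $\tilde{\mathbf r}_{ig}$ be the residuals of unit $i$ at $\tilde\beta_g$. Let $\hat g_i$ be the group $g$ with $S_{\hat\kappa_{gh}}(\tilde{\mathbf r}_{ig})>S_{\hat\kappa_{gh}}(\tilde{\mathbf r}_{ih})$ for all $h\ne g$, or any group if there is none.

## 3. Theoretical properties

### 3.1. Merging rules in finite samples

**Theorem 1.** *Let the two slopes and the law of $\mathbf d$ be given, and let $\mathbf e$ be independent of $\mathbf d$.*

*(i) Suppose that $E\exp(\mathrm i\boldsymbol\omega'\mathbf d)\ge0$ for all $\boldsymbol\omega\in\mathbb R^T$. For any finite or countable family of rules $\delta_k$, and weights $w_k>0$ with $\sum_kw_k\le1$, there is one rule $\delta^*$ such that*

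$$R(\delta^*,F)\le\inf_k\frac{R(\delta_k,F)}{w_k}\quad\text{for every }F\text{ with a density on }\mathbb R^T.\tag{4}$$

*In particular, $K$ rules can be merged with factor $K$.*

*(ii) If $\mathbf d$ has a density, the factor $K$ cannot be replaced by a smaller constant valid for all families of $K$ rules.*

*(iii) Suppose that the $d_t$ are i.i.d. and their characteristic function is not nonnegative. Then there are smooth positive densities $f_1,f_2$, rules $\delta_1,\delta_2$ for each $T$, and $c>1$ with the following property. For all large $T$, every rule $\delta$ has $R(\delta,f_k)\ge c^TR(\delta_k,f_k)$ for $k=1$ or $k=2$.*

The condition in (i) holds for every centered Gaussian process and every mixture of such processes. The errors may be dependent, nonstationary and without moments. Since only independence from $\mathbf d$ is used, they may also be heteroscedastic in other covariates, provided this independence is preserved.

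**Remark 1.** The proof of (i) works in any Euclidean space. Applied to demeaned vectors, it covers covariates with unknown unit-specific means, for rules that use only demeaned residuals. The level-$\tau$, multiple-quantile and least squares rules of Section 2.1 are of this kind.

For the designs of Section 2.2 the merged rule can be made explicit.

**Proposition 1.** *Let $\mathbf d$ be independent of $\mathbf e$ and distributed as the difference of two i.i.d. vectors. For every $F$ and under either group, the error probability of the stability rule is at most $K$ times the smallest error probability of the rules based on $\ell_1,\dots,\ell_K$, with ties counted as errors.*

Independence cannot be replaced by finitely many quantile restrictions.

**Proposition 2.** *Let $x_t$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $\beta_1=0$, $\beta_2=1$, so that $\varphi(\omega)=\cos^2(\omega/2)$. There are laws $P_1,P_2$ for i.i.d. data such that:*

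*(a) $P_g\{y_t\le\alpha_g(\tau)+x_t\beta_g\mid x_t\}=\tau$ for $\tau\in\{0.3,0.7\}$ and some constants $\alpha_g(\tau)$;*

*(b) the level-0.3 rule under $P_1$, and the level-0.7 rule under $P_2$, err with probability at most $4(0.89)^T$;*

*(c) for large $T$, every rule errs with probability at least $(0.91)^T$ under $P_1$ or $P_2$.*

### 3.2. Error exponents

Let $\mathcal F$ be the set of densities with $\int(1+y^2)f(y)^2dy<\infty$, equipped with the norm $\|f\|_*=\|f/\psi_0\|$. It contains discontinuous densities and the Cauchy density. Define the probability measure $\mu_f(d\omega)=|\widehat{\sqrt f}(\omega)|^2d\omega$ and

$$\mathcal E(f)=-\log\int|\varphi|\,d\mu_f .\tag{5}$$

**Theorem 2.** *Let the errors be i.i.d. with density $f\in\mathcal F$. Let $d_1,\dots,d_T$ be independent of each other and of the errors. If $J\to\infty$ and $J^2\log T=o(T)$, then*

$$R(\hat\delta,f)^{1/T}\le e^{-\mathcal E(f)}+o(1),$$

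*uniformly over all designs and over compact subsets of $\mathcal F$.*

The contrasts may be nonrandom. Theorem 2 therefore applies conditionally to any covariate path independent of the errors, with $\varphi$ the empirical characteristic function.

For the rest of this subsection, the $d_t$ are i.i.d. copies of a nondegenerate variable $d$. Consider an oracle that knows $f$ up to the intercept. Its benchmark is the Chernoff information at the least favorable intercept:

$$\mathcal C(f)=\inf_a\Big[-\log\inf_{0<s<1}E\int f(y)^sf(y-d+a)^{1-s}dy\Big].\tag{6}$$

By Chernoff's theorem, no rule has an exponent exceeding $\mathcal C(f)$ by a fixed amount at all translates of $f$. In particular, $\mathcal C(f)$ bounds the exponent of every quantile rule, even with levels and weights tuned to $f$.

A sequence of rules $\delta_T$ has *efficiency $\theta$* on a class of densities if, for each $f$ in the class,

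$$\liminf_{T\to\infty}\,-T^{-1}\log R(\delta_T,f)\ge\theta\,\mathcal C(f).$$

**Theorem 3.** *In this i.i.d. setting, with $J$ as in Theorem 2:*

*(i) For every $f\in\mathcal F$, $0<\mathcal E(f)\le\mathcal C(f)\le4\mathcal E(f)<\infty$. If $f$ is symmetric about some point, then $\mathcal C(f)\le2\mathcal E(f)$.*

*(ii) The following are equivalent:*

- *(a) there is $a\in\mathbb R$ with $e^{-\mathrm ia\omega}\varphi(\omega)\ge0$ for all $\omega$;*
- *(b) $\mathcal E(f)=\mathcal C(f)$ for all $f\in\mathcal F$;*
- *(c) $\hat\delta$ has efficiency one on $\mathcal F$;*
- *(d) some sequence of rules has efficiency one on $\mathcal F$.*

*(iii) If $d$ is uniform on $\{0,1\}$, the largest efficiency attainable on the symmetric densities in $\mathcal F$ is exactly $1/2$, and $\hat\delta$ attains it.*

**Remark 2.** At a particular density the loss can be negligible even when (a) fails. If $d$ is symmetric about a point and $\varphi_0$ is its centered characteristic function, the proof gives

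$$0\le e^{-\mathcal E(f)}-e^{-\mathcal C(f)}\le2\mu_f\{\varphi_0<0\}.$$

For $d$ uniform on $[-0.8,0.8]$ and standard normal errors, $\mu_f=N(0,1/4)$ and the bound is below $10^{-14}$.

### 3.3. Unknown slopes and exact recovery

**Assumption 1.**

(a) Units are independent, and $x_{it}=m_i+z_{it}$ with uniformly bounded constants $m_i$. The $z_{it}$ are i.i.d. over $i$ and $t$, with a fixed law that has a finite, positive definite covariance matrix.

(b) The $e_{it}$ are i.i.d. over $t$ with density $f_i$, and independent of the covariates. All $f_i$ lie in a fixed compact set $\mathcal F_0\subset\mathcal F$ whose members satisfy $\int|f(y-s)-f(y)|dy\le L_0|s|$.

(c) $G\ge2$ is known, the slopes are fixed and distinct, and each group has at least $c_0N$ units, where $0<c_0<1/G$.

Part (a) lets us learn $|\varphi|$ by pooling. Part (b) holds if the $f_i$ have uniformly bounded total variation and $f_i(y)\le C/(1+y^2)$. The procedure does not use $\mathcal F_0$.

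Let $\mathcal E_{gh}(f)$ be (5) for the contrast $z_{it}'(\beta_h-\beta_g)$, and put

$$\mathcal E_i=\min_{h\ne g_i}\mathcal E_{g_ih}(f_i),\qquad \mathcal E_*=\min_{f\in\mathcal F_0}\min_{g\ne h}\mathcal E_{gh}(f).$$

**Theorem 4.** *Suppose that Assumption 1 holds, $T\to\infty$, $J\to\infty$ and $J=o(T^{1/9})$. The number $N$ may depend on $T$ in any way. Fix $\epsilon\in(0,1)$.*

*(i) There are events $\Omega_T$ with probability tending to one such that, after relabeling the groups and uniformly in $i$,*

$$\Pr(\hat g_i\ne g_i,\ \Omega_T)\le\exp\{-T\mathcal E_i+o(T)\}.$$

*(ii) If $T\mathcal E_*\ge(1+\epsilon)\log N$, all units are classified correctly with probability tending to one.*

*(iii) Suppose that $z_{it}$ has a nonnegative characteristic function and $T\mathcal E_*\le(1-\epsilon)\log N$. For any method, even one given the slopes and all error densities, there are configurations satisfying Assumption 1 under which it recovers the partition with probability tending to zero.*

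For such designs, $\log N/\mathcal E_*$ is thus the sharp panel length, and one procedure attains it for all classes $\mathcal F_0$. Under (ii), any quantile regression estimator computed from the estimated groups equals its known-group counterpart with probability tending to one.

## 4. Some computational issues

### 4.1. Computing the criterion

Let $\Gamma_{jk}=\int\kappa\hat\psi_j\overline{\hat\psi_k}$. This matrix is real and positive definite, and in Stage 2 it is shared by all units. Optimizing over the scale of $u$ shows that

$$S_\kappa(\mathbf r)=\frac12+\max_{c\in\mathbb R_+^M}\Big\{\frac1T\sum_t\log\sum_jc_j\psi_j(r_t)-\frac12c'\Gamma c\Big\}.$$

The objective is strictly concave, so no random restarts are needed.

### 4.2. Simulating the instability

One may replace (2) by $(1+\text{number of successes})/(B+1)$, using $B$ draws taken separately for each group. By exchangeability this remains a valid $p$-value, and its mean exceeds (2) by at most $1/(B+1)$. The proof of Proposition 1 then gives the same bound with an added term $K/(B+1)$.

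## 5. Discussion

In the location-shift model, whether unit-specific error distributions are free for classification is a property of the covariates alone. Several questions remain open. The rule in Theorem 1(i) comes from an existence argument, and the finite-sample bounds treat the slopes as given. Theorems 2–4 assume serially independent errors. For general errors, the best efficiency that can be guaranteed over all designs lies between $1/4$ and $1/2$, and we do not know its value. We have also not determined the best compromise under the weaker restrictions of Proposition 2, nor studied the procedures numerically.

## Appendix A. Technical proofs

We use three standard results.

**Chernoff (1952).** For $T$ i.i.d. observations from density $p_1$ or $p_2$, the smallest sum of the two error probabilities is $\exp\{-TC+o(T)\}$, where $C=-\log\inf_{0<s<1}\int p_1^sp_2^{1-s}$. The function $\lambda(s)=\log\int p_1^sp_2^{1-s}$ is convex and nonpositive, so $2\lambda(1/2)\le\lambda(s)+\lambda(1-s)\le\lambda(s)$. Hence

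$$-\lambda(1/2)\le C\le-2\lambda(1/2),\qquad C=-\lambda(1/2)\ \text{ if }\lambda(s)\equiv\lambda(1-s).\tag{A.1}$$

**Sion (1958).** Let $\Psi$ be affine and continuous in each argument on a product of convex subsets of topological vector spaces, the first compact. Then $\min_x\sup_y\Psi=\sup_y\min_x\Psi$.

**Symmetrization and contraction** (Ledoux and Talagrand, 1991). Let $(X_s,\eta_s)$, $s\le m$, be i.i.d., and let $h(\cdot,\eta)$ be 1-Lipschitz with $h(0,\eta)=0$. Then

$$E\sup_{\|b\|\le r}\Big|\frac1m\sum_sh(X_s'b,\eta_s)-Eh(X_1'b,\eta_1)\Big|\le4r\,(E\|X_1\|^2/m)^{1/2}.\tag{A.2}$$

Below, $c$ and $C$ denote positive constants that may change between lines.

### A.1. Proof of Theorem 1(i) and (ii)

Part (i) combines positive definiteness with a continuous version of the graph orientation theorem of Hakimi (1965). Error paths play the role of vertices and data sets the role of edges.

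On $L^2(\mathbb R^T)$ define $(Dv)(\mathbf r)=Ev(\mathbf r-\mathbf d)$. Define a $\sigma$-finite measure $\Lambda$ on pairs $(\mathbf r_1,\mathbf r_2)$ by

$$\int h\,d\Lambda=\int Eh(\mathbf r,\mathbf r-\mathbf d)\,d\mathbf r=\int Eh(\mathbf r+\mathbf d,\mathbf r)\,d\mathbf r .$$

Both marginals are Lebesgue measure, and $\Lambda(A\times B)=\langle1_A,D1_B\rangle$ for sets of finite measure. For a rule $\delta$ put

$$\varepsilon_1^\delta(\mathbf r)=E\delta(\mathbf r,\mathbf r-\mathbf d),\qquad\varepsilon_2^\delta(\mathbf r)=E\{1-\delta(\mathbf r+\mathbf d,\mathbf r)\},$$

so that $R_g(\delta,F)=\int\varepsilon_g^\delta\,dF$. For nonnegative $a,b\in L^1$,

$$\int(a\varepsilon_1^\delta+b\varepsilon_2^\delta)=\int\{a(\mathbf r_1)\delta+b(\mathbf r_2)(1-\delta)\}\,d\Lambda\ge\int\min\{a(\mathbf r_1),b(\mathbf r_2)\}\,d\Lambda,\tag{A.3}$$

with equality for $\delta=I\{a(\mathbf r_1)<b(\mathbf r_2)\}$.

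*Part (i).* The Fourier multiplier of $D$ is nonnegative. Hence $\|v\|_D=\langle v,Dv\rangle^{1/2}$ is a continuous seminorm that satisfies the Cauchy–Schwarz inequality. Put

$$q_k=\frac{\varepsilon_1^{\delta_k}+\varepsilon_2^{\delta_k}}{2w_k},\qquad q=\inf_kq_k .$$

The function $q$ is bounded. Taking $a=b=1_A$ in (A.3) gives $\|1_A\|_D^2\le2w_k\int_Aq_k$.

Let $A$ have finite measure and let $\eta>0$. Partition $A$ into measurable sets $A_k$ with $q_k\le q+\eta$ on $A_k$. The triangle and Cauchy–Schwarz inequalities give

$$\|1_A\|_D\le\sum_k\Big\{2w_k\int_{A_k}(q+\eta)\Big\}^{1/2}\le\Big\{2\int_A(q+\eta)\Big\}^{1/2}.$$

Letting $\eta\to0$, we obtain

$$\Lambda(A\times B)\le\|1_A\|_D\|1_B\|_D\le\int_Aq+\int_Bq .$$

Apply this to $A=\{a>s\}$ and $B=\{b>s\}$, and integrate over $s>0$. The right side of (A.3) is then at most $\int(a+b)q$. Therefore

$$\Psi(\delta;a,b)=\int a(\varepsilon_1^\delta-q)+\int b(\varepsilon_2^\delta-q)$$

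satisfies $\min_\delta\Psi\le0$ for all nonnegative $a,b\in L^1$.

The rules form a convex, weak\* compact subset of $L^\infty(\Lambda)$. By (A.3), $\Psi$ is affine and weak\* continuous in $\delta$. It is linear and continuous in $(a,b)$. Sion's theorem gives a single $\delta^*$ with $\Psi(\delta^*;a,b)\le0$ for all $a,b$. Thus $\varepsilon_1^{\delta^*}\le q$ and $\varepsilon_2^{\delta^*}\le q$ almost everywhere. Integrating against $F$ proves (4).

*Part (ii).* Take a cube $A$ with $\Lambda_0=\Lambda(A\times A)>0$. Let $A_k$ consist of the points of $A$ whose first coordinate $r$ satisfies $\lfloor mr\rfloor\equiv k\pmod K$, and let $F_k$ be uniform on $A_k$. Let $\delta_k$ choose the group whose residual lies in $A_k$, tossing a fair coin if both or neither do. Then

$$R(\delta_k,F_k)=\frac{\Lambda(A_k\times A_k)}{2|A_k|}.$$

As $m\to\infty$, $1_{A_k}\to1_A/K$ weakly in $L^2$. The operator $1_AD1_A$ is compact: truncating the density of $\mathbf d$ approximates it in norm by Hilbert–Schmidt operators. Hence $R(\delta_k,F_k)\to\Lambda_0/(2K|A|)$ for each $k$.

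For any $\delta$, (A.3) gives $\sum_k|A_k|(R_1+R_2)(\delta,F_k)\ge\Lambda_0$. So $R(\delta,F_k)\ge\Lambda_0/(2|A|)$ for some $k$, which proves (ii). Part (iii) is proved in Section A.4. ∎

### A.2. Proofs of the propositions

*Proposition 1.* Under group 1, $\mathbf e,\boldsymbol\xi_1,\boldsymbol\xi_2$ are independent, with $\mathbf r_1=\mathbf e$, $\mathbf o=\mathbf e-\boldsymbol\xi_1$ and $\mathbf r_2=\mathbf o+\boldsymbol\xi_2$. Condition on $(\mathbf e,\boldsymbol\xi_1)$. Then $V_k(\mathbf r_2)$ is a distribution function evaluated at a draw from that distribution, so $\Pr\{V_k(\mathbf r_2)\le s\}\le s$.

By the union bound, the conditional error probability is at most $K\min_kV_k(\mathbf r_1)$. Finally, $EV_k(\mathbf r_1)=\Pr\{\ell_k(\mathbf r_2)\le\ell_k(\mathbf r_1)\}$. Group 2 is symmetric. ∎

*Proposition 2.* Let

$$y_t=\eta_t+(1-I_t)(10+x_t),$$

where $\eta_t$ is uniform on $[-0.005,0.005]$, $I_t$ is Bernoulli, and $x_t,\eta_t,I_t$ are independent. Let $\Pr(I_t=1)$ be 0.7 under $P_1$ and 0.3 under $P_2$. Under $P_1$, (a) holds with a constant inside the lower component and the constant 5. Under $P_2$, it holds with the line $5+x$ and a line inside the upper component.

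The Chernoff information between the two laws is $-\log(2\sqrt{0.21})$, and $2\sqrt{0.21}>0.916$. This gives (c).

For (b), work under $P_1$. Setting all $\eta_t=0$ changes $\ell_{0.3}(\mathbf r_2)-\ell_{0.3}(\mathbf r_1)$ by at most $0.01T$. After this change, if $\sum_tI_t>0.3T$, an optimal intercept is 0 for $\mathbf r_1$ and lies in $\{-1,0,1\}$ for $\mathbf r_2$. The loss difference is then

$$\min_{a\in\{-1,0,1\}}\sum_tW_t(a),\qquad W_t(a)=I_t(x_t+a)_+-0.3(x_t+a).$$

Direct calculation bounds $Ee^{-W_t(a)}$ by $0.758$, $0.874$ and $0.807$ for $a=-1,0,1$, and bounds $Ee^{-(I_t-0.3)}$ by $0.753$. By Markov's inequality, the error probability is at most

$$0.753^T+3(0.874e^{0.01})^T\le4(0.89)^T .$$

The map $y\mapsto10+x-y$ exchanges the two laws, the two groups and the two levels. This gives the bound under $P_2$. ∎

### A.3. Proof of Theorem 2

**Lemma 1.** *For compact $\mathcal F_0\subset\mathcal F$ there are $\epsilon_J\to0$ such that each $f\in\mathcal F_0$ has a $u\in\mathcal U_J$ with*

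$$u\ge\psi_0/J,\qquad\|u-\sqrt f\|\le\epsilon_J,\qquad\|f/u-\sqrt f\|\le\epsilon_J .$$

*Proof.* Let $\bar f$ equal the average of $f$ on each cell, and zero outside $[-J,J)$. The weight $1+y^2$ varies by a factor of at most 3 on a cell, so the linear maps $f\mapsto\bar f$ are uniformly bounded in $\|\cdot\|_*$. They converge to the identity on continuous functions with compact support, and hence uniformly on compact sets. Thus

$$\eta=\max\Big\{1/J,\ \sup_{f\in\mathcal F_0}\|f-\bar f\|_*^{1/2}\Big\}\to0 .$$

Put $u=\bar f^{1/2}+\eta\psi_0$. Then

$$|f/u-u|\le\frac{|f-\bar f|}{\eta\psi_0}+\frac{u^2-\bar f}{u}\le\frac{|f-\bar f|}{\eta\psi_0}+2\eta\psi_0,$$

so $\|f/u-u\|\le3\eta$. Since $\sqrt f$ lies pointwise between $u$ and $f/u$, we may take $\epsilon_J=3\eta$. ∎

The next lemma allows perturbed residuals, as needed for Theorem 4.

**Lemma 2.** *Let the $e_t$ be i.i.d. with density $f$ in a compact set $\mathcal F_0\subset\mathcal F$. Let the pairs $(\zeta_t,d_t)$ be independent over $t$ and independent of the errors. Put $r_{1t}=e_t+\zeta_t$, $r_{2t}=r_{1t}-d_t$ and*

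$$\gamma=\frac{J^3}T\sum_tE\Big[(1+|d_t|)\int|f(y-\zeta_t)-f(y)|\,dy\Big].$$

*Let $\bar\kappa\le1$ be nonrandom and even, and let $J$ be as in Theorem 2. The event that $S_\kappa(\mathbf r_2)\ge S_\kappa(\mathbf r_1)$ for some $\kappa$ with $\max(|\varphi|,1/J)\le\kappa\le\bar\kappa$ is contained in an event of probability at most*

$$\exp(CJ^2\log T)\,\big(\|\sqrt f\|_{\bar\kappa}+\epsilon_J+C\gamma\big)^{2T}.$$

*Proof.* Let $\mathcal N$ be the set of $v=\sum_jc_j\psi_j$ such that $\|v\|_{|\varphi|}\le1+1/T$ and each $c_j\in[0,J^{1/2}+1]$ is a multiple of $1/(MT)$. This set is nonrandom, and $\log|\mathcal N|\le CJ^2\log T$.

Suppose that the event occurs, and let $v_0$ attain $S_\kappa(\mathbf r_2)$. All terms of $v_0$ are nonnegative, so each coefficient is at most $\|v_0\|\le J^{1/2}$. Rounding the coefficients up changes $v_0$ by at most $1/T$ in norm, and gives $v\in\mathcal N$ with $v\ge v_0$. With $u$ from Lemma 1, the function $u/\|u\|_{\bar\kappa}$ is feasible in (3). Hence

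$$\prod_t\frac{v(r_{2t})}{u(r_{1t})}\ge\|u\|_{\bar\kappa}^{-T}\quad\text{for some }v\in\mathcal N.\tag{A.4}$$

Fix $v\in\mathcal N$. We have $v\le CJ^2\psi_0$ and $\psi_0(y-d)\le(1+|d|)\psi_0(y)$. So $v(y-d)/u(y)\le CJ^3(1+|d|)$, and

$$\frac1T\sum_tE\frac{v(r_{2t})}{u(r_{1t})}\le\int\frac{f(y)}{u(y)}\,\frac1T\sum_tEv(y-d_t)\,dy+C\gamma\le\|f/u\|_{|\varphi|}\,\|v\|_{|\varphi|}+C\gamma .$$

The last step uses Plancherel's identity and the Cauchy–Schwarz inequality with weight $|\varphi|$.

By independence and the arithmetic–geometric mean inequality, the product in (A.4) has expectation at most $e\,(\|f/u\|_{\bar\kappa}+C\gamma)^T$. Apply Markov's inequality and sum over $\mathcal N$. Lemma 1 bounds both $\|u\|_{\bar\kappa}$ and $\|f/u\|_{\bar\kappa}$ by $\|\sqrt f\|_{\bar\kappa}+\epsilon_J$. ∎

To prove Theorem 2, take $\zeta_t=0$ and $\bar\kappa=\max(|\varphi|,1/J)$. Then $\gamma=0$ and $\|\sqrt f\|_{\bar\kappa}^2\le e^{-\mathcal E(f)}+1/J$, which gives the bound for $R_1$. Replacing $d_t$ by $-d_t$ leaves $|\varphi|$ unchanged and gives the bound for $R_2$. ∎

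### A.4. Proofs of Theorem 3 and Theorem 1(iii)

Define

$$H_f(s)=\int\sqrt{f(y)f(y-s)}\,dy=\int e^{\mathrm i\omega s}\mu_f(d\omega),\qquad b(f)=\sup_aEH_f(d-a).$$

The function $H_f$ is even, continuous and nonnegative, with $H_f(0)=1$.

*Theorem 3(i).* Let $d'$ be an independent copy of $d$. Jensen's inequality and conditioning on $d'$ give

$$e^{-2\mathcal E(f)}\le\int|\varphi|^2d\mu_f=EH_f(d-d')\le b(f)\le e^{-\mathcal E(f)}.$$

Here $EH_f(d-d')>0$, because 0 is in the support of $d-d'$. Also $\mathcal E(f)>0$, because $|\varphi|<1$ outside a countable set. By (A.1),

$$-\log b(f)\le\mathcal C(f)\le-2\log b(f).$$

If $f$ is symmetric, reflecting $y$ shows that the integral in (6) is invariant under $s\mapsto1-s$, so $\mathcal C(f)=-\log b(f)$. This proves (i).

*Theorem 3(ii), sufficiency.* If $d-a$ is symmetric, the expectation in (6) at this $a$ is invariant under $s\mapsto1-s$. Therefore

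$$e^{-\mathcal C(f)}\ge\int e^{-\mathrm ia\omega}\varphi(\omega)\,\mu_f(d\omega).$$

Together with (i), this proves Remark 2 and (a)⇒(b). Theorem 2 gives (b)⇒(c), and (c)⇒(d) is immediate.

*Theorem 3(ii), necessity.* Suppose that (a) fails. We first claim that there are $\omega_1>0$ and $\omega_2=m\omega_1$, with $m\ge2$ an integer, such that

$$\max_a\sum_{j=1}^2\operatorname{Re}\{e^{-\mathrm i\omega_ja}\varphi(\omega_j)\}<\sum_{j=1}^2|\varphi(\omega_j)|.\tag{A.5}$$

The maximum is attained, by periodicity. If the claim were false, the phase $\chi=\varphi/|\varphi|$ would satisfy $\chi(m\omega)=\chi(\omega)^m$ wherever both sides are defined.

On an interval $[0,\omega_0]$ where $\varphi\ne0$, write $\chi=e^{\mathrm i\vartheta}$ with $\vartheta$ continuous and $\vartheta(0)=0$. On $[0,\omega_0/m]$, the function $\vartheta(m\omega)-m\vartheta(\omega)$ is continuous with values in $2\pi\mathbb Z$, so it vanishes. Thus $\vartheta$ is linear on rational multiples of $\omega_0$, and by continuity $\vartheta(\omega)=a\omega$. For any $\omega>0$ with $\varphi(\omega)\ne0$, taking $m$ large gives $\chi(\omega)=\chi(\omega/m)^m=e^{\mathrm ia\omega}$. Conjugation covers $\omega<0$, so (a) holds. This contradiction proves the claim.

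We next record an identity. Let $\gamma_L$ be the square root of the $N(0,L^2)$ density. Let $P=\sum_\lambda p_\lambda e^{\mathrm i\lambda y}$ and $Q=\sum_\lambda q_\lambda e^{\mathrm i\lambda y}$ be nonnegative trigonometric polynomials with $\sum|p_\lambda|^2=\sum|q_\lambda|^2=1$. Let $f_P$ and $f_Q$ be the densities proportional to $P^2\gamma_L^2$ and $Q^2\gamma_L^2$. Since

$$\gamma_L(y)\gamma_L(y-s)=e^{-s^2/(8L^2)}\gamma_L(y-s/2)^2,$$

integrating term by term gives, uniformly in $s$ as $L\to\infty$,

$$\int\sqrt{f_P(y)f_Q(y-s)}\,dy=e^{-s^2/(8L^2)}\sum_\lambda p_\lambda\bar q_\lambda e^{\mathrm i\lambda s}+O(e^{-cL^2}).\tag{A.6}$$

Choose $\vartheta_j$ with $e^{2\mathrm i\vartheta_j}\varphi(\omega_j)=|\varphi(\omega_j)|$. Take

$$P(y)=29^{-1/2}\Big\{5+2\sum_{j=1}^2\cos(\omega_jy+\vartheta_j)\Big\},\qquad Q(y)=P(-y),$$

and set $f_1=f_P$, $f_2=f_Q$. These are smooth positive members of $\mathcal F$. They satisfy $f_2(y)=f_1(-y)$, so $H_{f_1}=H_{f_2}$. Since $\bar q_\lambda=p_\lambda$, (A.6) and dominated convergence give

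$$b^\times:=E\int\sqrt{f_1(y)f_2(y-d)}\,dy\ \longrightarrow\ \frac{25+2\sum_j|\varphi(\omega_j)|}{29}.$$

Now apply (A.6) with $P$ in both places. The sum is then nonnegative and the Gaussian factor is at most one. So, uniformly in $a$,

$$EH_{f_1}(d-a)\le\frac{25+2\sum_j\operatorname{Re}\{e^{-\mathrm i\omega_ja}\varphi(\omega_j)\}}{29}+o(1).\tag{A.7}$$

By (A.5), we can fix $L$ with $b^\times>b(f_1)=b(f_2)$.

Compare group 1 with density $f_1$ against group 2 with density $f_2$. The substitution $y\mapsto d-y$ shows that $E\int f_1(y)^sf_1(d-y)^{1-s}dy$ is invariant under $s\mapsto1-s$. Chernoff's theorem and (A.1) give

$$\inf_\delta\{R_1(\delta,f_1)+R_2(\delta,f_2)\}=(b^\times)^Te^{o(T)}.\tag{A.8}$$

Since $-\log b^\times<\min\{\mathcal C(f_1),\mathcal C(f_2)\}$, statement (d) fails.

*Theorem 1(iii).* Choose $\omega_1>0$ with $\operatorname{Re}\varphi(\omega_1)<|\varphi(\omega_1)|$, put $\omega_2=2\omega_1$, and repeat the construction. By (A.7) at $a=0$, we can fix $L$ with $EH_{f_k}(d)<b^\times$. Let $\delta_k$ choose the group with the larger $\prod_tf_k(r_{gt})$. Markov's inequality for the square root of the likelihood ratio gives $R(\delta_k,f_k)\le\{EH_{f_k}(d)\}^T$. Comparison with (A.8) proves the claim.

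*Theorem 3(iii).* Efficiency $1/2$ is attained, by (i) and Theorem 2. For the converse, take the symmetric densities

$$f_1(y)\propto(1+\cos2\pi y)^2\gamma_L(y)^2,\qquad f_2(y)\propto(1+\cos2\pi y)^2\gamma_L(y+\tfrac12)^2 .$$

The second is a translate of the density proportional to $(1-\cos2\pi y)^2\gamma_L(y)^2$. By (A.6), for $k=1,2$,

$$b(f_k)=\sup_a\frac{2+\cos2\pi a}{3}\cdot\frac{e^{-a^2/(8L^2)}+e^{-(1-a)^2/(8L^2)}}2+O(e^{-cL^2}).$$

At $a=0$ the product is at least $1-1/(16L^2)$. Any $a$ that does as well must be bounded and within $O(1/L)$ of an integer, so $a^2+(1-a)^2\ge1-o(1)$. Hence

$$\mathcal C(f_k)=-\log b(f_k)=\frac{1+o(1)}{16L^2}.$$

For $d\in\{0,1\}$, the densities $f_1(y)$ and $f_2(y-d)$ share their periodic factor, and their Gaussian centers differ by $1/2$. Thus, uniformly in $s$,

$$\int f_1(y)^sf_2(y-d)^{1-s}dy=e^{-s(1-s)/(8L^2)}+O(e^{-cL^2}).$$

The Chernoff information of this pair is $\{1+o(1)\}/(32L^2)$. Any efficiency $\theta$ therefore satisfies $\theta\le1/2+o(1)$. Let $L\to\infty$. ∎

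### A.5. Proof of Theorem 4

The set $\mathcal F_0$ is compact in $L^1$ and $L^2$, and $\{\sqrt f:f\in\mathcal F_0\}$ is compact in $L^2$. By continuity and Theorem 3(i), the exponents $\mathcal E_{gh}(f)$ are bounded away from zero and infinity on $\mathcal F_0$.

*Step 1: unit-specific slopes.* The differenced error $\eta=e_{i2}-e_{i1}$ is symmetric, with density $s\mapsto\int f_i(y)f_i(y+s)dy$. By compactness in $L^2$, this density is at least $c$ on $[-c,c]$, uniformly in $i$. Therefore

$$E(|\eta-s|-|\eta|)=\int_0^{|s|}\Pr(|\eta|\le v)\,dv\ge c\min(s^2,c^2).$$

By Assumption 1(a), for large $T$ the expected excess median loss is at least a constant times $\nu_T^2$ on the sphere of radius $\nu_T$ around $\beta_{g_i}$. Convexity, (A.2) and Markov's inequality give

$$\Pr(\|\check\beta_i-\beta_{g_i}\|>\nu_T)\le\frac{C}{\nu_T\sqrt T}\to0 .$$

Call unit $i$ good if $\|\check\beta_i-\beta_{g_i}\|\le\nu_T$. With probability tending to one, fewer than $c_0N/2$ units are not good.

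*Step 2: group slopes.* On that event, each group not yet picked has more than $c_0N/2$ good units remaining, all within $2\nu_T$ of one another. The next pick therefore has a good remaining neighbor, and lies within $3\nu_T$ of that neighbor's true slope. For large $T$, the deletion removes all good units of that group and no other good unit. By induction every group is picked once.

After relabeling, $\|\tilde\beta_g-\beta_g\|\le C\nu_T$ for all $g$. Because of the rounding, $(\tilde\beta_g)_{g\le G}$ then lies in a nonrandom set $\mathcal B_T$ of bounded cardinality, whose elements satisfy the same bound.

*Step 3: the weights.* Let $\varphi_{gh}$ be the characteristic function of $z'(\beta_h-\beta_g)$, and let $\tilde\varphi_{gh}$ be the same function evaluated at the estimated slopes. Apply (A.2) to $\cos(\cdot)-1$ on a ball of radius $CJ$. Since $J^3=o(\sqrt T)$, with probability tending to one,

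$$\sup_{|\omega|\le J}\big|\hat\chi_{gh}-|\tilde\varphi_{gh}|^2\big|\le J^{-2}\quad\text{for all }g\ne h .$$

Let $\Omega_T$ be the intersection of this event with that of Step 1. On $\Omega_T$ and for large $T$, $|\tilde\varphi_{gh}-\varphi_{gh}|\le CJ\nu_T\le1/J$ on $[-J,J]$. Hence

$$\max(|\tilde\varphi_{gh}|,1/J)\le\hat\kappa_{gh}\le\bar\kappa_{gh}:=\min\{1,\ |\varphi_{gh}|+3/J+I(|\omega|>J)\}.$$

By compactness, $\|\sqrt f\|^2_{\bar\kappa_{gh}}\to e^{-\mathcal E_{gh}(f)}$ uniformly on $\mathcal F_0$.

*Step 4: classification.* Fix a unit $i$, put $g=g_i$, and fix $h\ne g$ and $(b_1,\dots,b_G)\in\mathcal B_T$. Apply Lemma 2 with

$$\zeta_t=x_{it}'(\beta_g-b_g),\qquad d_t=x_{it}'(b_h-b_g),\qquad\bar\kappa=\bar\kappa_{gh}.$$

The modulus of the characteristic function of $d_t$ does not depend on $m_i$. Assumption 1 gives $\gamma\le CJ^3\nu_T\to0$. The lemma covers all admissible $\kappa$ at once, so the dependence of $\hat\kappa_{gh}$ on the data is harmless. Summing over $h$ and $\mathcal B_T$ proves (i). A further sum over $i$ proves (ii).

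*Step 5: the lower bound.* Let $f$ and $(g,h)$ attain $\mathcal E_*$. Set $m_i=0$ and $f_i=f$ for all $i$, and draw the memberships independently and uniformly. Assumption 1(c) then holds with probability tending to one.

The contrast is symmetric with a nonnegative characteristic function. By (A.1), the Chernoff information between groups $g$ and $h$ is $\mathcal E_*$. The Bayes error for one unit thus satisfies

$$\varepsilon_T\ge G^{-1}\exp\{-T\mathcal E_*-o(T)\},$$

so $N\varepsilon_T\to\infty$. The posterior distribution factorizes over units. Any method therefore recovers the partition with average probability at most $G!\,(1-\varepsilon_T)^N\to0$. Conditioning on Assumption 1(c), and choosing a membership vector whose success probability is at most the conditional average, proves (iii). ∎
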